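# The Exact Worst-Node Exponent of CHOCO-SGD for Non-Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

CHOCO-SGD is usually analyzed through the average of the nodes' parameters, which no node holds. We determine how much worse an individual node can be. We consider smooth convex objectives, stochastic gradients with bounded second moment, constant step sizes, and a static network of $n$ nodes whose second singular value is at most a fixed $\lambda<1$. For compression fidelity $\omega$, let $\gamma_0=(1-\sqrt{1-\omega})/(1+\sqrt{1-\omega})$, and let the consensus step size $\gamma\le 1$ lie in the stable range $\gamma<2\gamma_0/(1+\lambda)$. The worst-case root-mean-square distance of a node from the average is then $n^{\kappa}$ gradient steps, up to logarithms. Here $\kappa=0$ if $\gamma\le\gamma_0$, and otherwise

$$\kappa=\frac{\log\big(\gamma/(2\gamma_0-\gamma)\big)}{2\log(1/\lambda)}.$$

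We also find the exact exponent for symmetric weights. For $\gamma>\gamma_0$, a specially designed compressor delays linear speedup in one node's time-averaged loss until about $n^{3+4\kappa}$ iterations, and this is tight. For the undamped algorithm ($\gamma=1$), standard compressors also cause polynomial disagreement at the worst horizon. We obtain the exact exponent for randomized gossip and a polynomial lower bound for Top-$k$ with $k$ above an absolute constant.

**KEYWORDS**

Distributed stochastic optimization; compression fidelity; lower bound; string instability

## 1 Introduction

In decentralized learning, each machine keeps its own copy of a model and reconciles it with those of its neighbors. Compressing the messages makes this affordable, but it lets the copies drift apart. A machine can only use the copy it holds, so the drift matters at every machine.

Formally, $n$ nodes seek a minimizer $\mathbf x^*$ of

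$$f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_\zeta F_i(\mathbf x,\zeta),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

Li and Xu [1] analyzed an undamped form of CHOCO-SGD [2] on non-strongly convex objectives. They proved the rate $O(1/\sqrt{nT})$ for the network average, provided that the fidelity satisfies $1-\omega=O((1-\lambda)^2/n^3)$.

Two improvements suggest themselves. One would like to remove $n$ from the fidelity condition. One would also like the guarantee to hold at every node, which costs only a logarithm without compression [3]. We show that each is possible, but that the undamped algorithm cannot have both. Our contributions are the following.

- We determine the worst-case disagreement of a single node up to logarithmic factors, throughout the stable range and for both general and symmetric weights. When $\gamma>\gamma_0$, the loss at a node contains a term of order $(n^\kappa/T)^{2/3}$ that no constant learning rate removes (Theorems 4.1 and 5.1).
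- For the undamped algorithm and fixed $\lambda$, we show that every node stays within a polylogarithmic number of gradient steps of the average, in root mean square and for all instances, exactly when $1-\omega=O((\log\log n/\log n)^2)$. The average itself needs only $\omega>8(1+\lambda)/(3+\lambda)^2$ (Section 5.3).
- We show that both compressors tested in [1] produce polynomial disagreement in the undamped algorithm at the worst horizon. For randomized gossip this happens at every $\omega<1$, even on regular expanders of large constant degree with the weights proposed in [1]. For Top-$k$ we use large $k$ and nonsymmetric weights (Theorems 5.2 and 5.3).

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Vector inequalities are entrywise, a bar denotes the average over nodes, and logarithms are natural. Matrices act on the node index. For a random sequence $a(t)$, put

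$$\|a\|_T^2=\frac1T\sum_{t=1}^T\mathbb E\|a(t)\|^2,$$

with inner product $\langle\cdot,\cdot\rangle_T$. Positive constants $c,C$ may change between lines and never depend on $n$, $T$ or the learning rate.

## 2 Related Work

**Compressed distributed optimization.** CHOCO-SGD was introduced in [2] with a small consensus step size, which allows any fidelity. Later work treats nonconvex objectives [4] and convex objectives on directed graphs [5,6]. The recent method CED-EF [7] reaches linear speedup after order $n^3$ iterations at fixed fidelity and spectral gap. These analyses control a network average and the total squared disagreement, which gives at best a factor $\sqrt n$ for one node. The quantity $\gamma_0$ already appears in the optimal step size of server-based error feedback [8]. Our stability condition for the average is a network analogue of that result.

**Guarantees at individual nodes.** For exact communication, Duchi et al. [3] bound each node's deviation by $O(\log n/(1-\lambda))$ gradient steps, up to a logarithm of the horizon. Yang et al. [9] obtain logarithmic per-node bounds under compression in online learning. They insert order $\log n$ gossip rounds between model updates, so their result does not describe CHOCO-SGD. We know of no earlier polynomial lower bound for a single node in the stable range.

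**Disturbance amplification.** Our upper bound is a small-gain argument in the sense of Zames [10]. Our examples use the mechanism of string instability in vehicle platoons [11], where a gain above one compounds along a chain. Related scale fragilities of leaderless consensus disappear on expanders [12], whereas the effect studied here persists on them. Lemma 4.2 uses a two-point inequality of Stroock–Varopoulos type; see [13] for related $L^p$ estimates. Table 1 compares the closest results.

**Table 1:** Guarantees for CHOCO-SGD at fixed $\lambda$

| Literature | Consensus step | Fidelity | Iterate covered | Matching lower bound |
|---|---|---|---|---|
| [2] | Small | Any | Average | No |
| [1] | $\gamma=1$ | $1-\omega=O(n^{-3})$ | Average | No |
| This work | $\gamma\in(0,1]$ | $2\gamma_0>\gamma(1+\lambda)$ | Every node | Yes, for the exponent of $n$ |

## 3 CHOCO-SGD Algorithm

**Assumption 3.1.** For some fidelity $\omega\in(0,1)$, the compressor satisfies $\mathbb E_Q\|Q(\mathbf x)-\mathbf x\|^2\le(1-\omega)\|\mathbf x\|^2$ for all $\mathbf x$. Each call uses fresh, independent randomness.

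**Example 3.1.** *Randomized gossip* returns $\mathbf x$ with probability $\omega$ and $\mathbf 0$ otherwise. *Top-$k$* keeps the $k$ entries of largest magnitude, breaking ties by index, and has fidelity $k/d$.

**Algorithm 1: CHOCO-SGD**

**Input:** learning rate $\alpha>0$, consensus step size $\gamma\in(0,1]$, weights $A=(a_{ij})$, and $\mathbf x_i(1)=\hat{\mathbf x}_i(1)=\mathbf 0$.

For $t=1,2,\dots$, each node $i$ performs:

1. Send $Q(\mathbf x_i(t)-\hat{\mathbf x}_i(t))$ to its neighbors, and add it to $\hat{\mathbf x}_i(t)$ to obtain $\hat{\mathbf x}_i(t+1)$.
2. Set $\mathbf x_i(t+1)=\mathbf x_i(t)+\gamma\sum_j a_{ij}\big(\hat{\mathbf x}_j(t+1)-\hat{\mathbf x}_i(t+1)\big)-\alpha\nabla F_i(\mathbf x_i(t),\zeta_{i,t})$.

The case $\gamma=1$ is Algorithm 2 of [1], and the parameter $\gamma$ comes from [2]. We write

$$v_i(t)=\mathbf x_i(t)-\hat{\mathbf x}_i(t),\qquad e_i(t)=v_i(t)-Q(v_i(t)),\qquad G_i(t)=\alpha\nabla F_i(\mathbf x_i(t),\zeta_{i,t}).$$

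The disagreement and the loss of node $i$ are

$$D_i(T)=\|\mathbf x_i-\bar{\mathbf x}\|_T,\qquad E_i(T)=\frac1T\sum_{t=1}^T\big(\mathbb Ef(\mathbf x_i(t))-f(\mathbf x^*)\big).$$

## 4 Convergence Analysis for Individual Nodes

We work under the assumptions of [1], with $n\ge3$.

**Assumption 4.1.** The matrix $A$ is nonnegative and doubly stochastic, and its second singular value is at most $\lambda\in(0,1)$.

**Assumption 4.2.** Each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $\mathbf x^*$.

**Assumption 4.3.** Samples are independent across nodes and iterations. The stochastic gradients are unbiased, with second moment at most $M^2$ and variance at most $\sigma^2$.

Put $\delta=\sqrt{1-\omega}$, $\gamma_0=(1-\delta)/(1+\delta)$ and $\beta=\alpha M/\gamma$. The *stable range* is

$$\gamma(1+\lambda)<2\gamma_0. \tag{2}$$

In this range, define

$$g=\max\Big\{1,\frac{\gamma}{2\gamma_0-\gamma}\Big\},\qquad \kappa=\frac{\log g}{2\log(1/\lambda)},\qquad \kappa_s=\frac12\left(1-\frac{\operatorname{arccosh}(1/(g\lambda))}{\operatorname{arccosh}(1/\lambda)}\right). \tag{3}$$

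Then $g\lambda<1$, and both exponents lie in $[0,1/2)$.

The first lemma says that a node amplifies what it hears by at most $g$. The second bounds the effect of this gain across a network. Both are proved in the appendices.

**Lemma 4.1.** Assume (2). Let square-integrable random sequences in a Euclidean space satisfy $p(1)=v(1)=0$ and

$$u(t):=p(t+1)-p(t)=\gamma(w(t)-y(t))-G^\circ(t),\qquad v(t+1)=e(t)+u(t)-\bar G(t). \tag{4}$$

Suppose that $\langle p-e-y,u\rangle_T=0$, $\|e\|_T\le\delta\|v\|_T$, $\|G^\circ\|_T\le2\alpha M$ and $\|\bar G\|_T\le\alpha M$. Then

$$\|y\|_T\le g(\|w\|_T+3\beta),\qquad \|e\|_T\le\|y\|_T+\|w\|_T+3\beta .$$

**Lemma 4.2.** Let $A$ satisfy Assumption 4.1, let $g\in[1,1/\lambda)$ be arbitrary, and define $\kappa,\kappa_s$ from $g$ by (3). Suppose that $b\ge0$ and that $N\in\mathbb R^n$ satisfies $0\le N\le g(AN+b\mathbf 1)$ and $\|N\|\le K\sqrt n$. Then

$$\max_iN_i\le g\,n^\kappa\Big(2K+b\Big\lceil\frac{\log n}{2\log(1/\lambda)}\Big\rceil\Big).$$

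If $A$ is symmetric, then also $\max_iN_i\le 2g\,n^{\kappa_s}(K/\lambda+b)\log n/(1-g\lambda)$.

**Theorem 4.1.** Under Assumptions 3.1 and 4.1–4.3 and condition (2), for every $T$,

$$\Big(\frac1n\sum_iD_i(T)^2\Big)^{1/2}\le K:=\frac{9g\beta}{1-g\lambda},\qquad \max_iD_i(T)\le\frac{C_\lambda\,\beta}{(1-g\lambda)^2}\,n^\kappa\log n, \tag{5}$$

where $C_\lambda$ depends only on $\lambda$. For symmetric $A$, the exponent $\kappa$ can be replaced by $\kappa_s$. If $\alpha\le1/(8L)$, then

$$\frac1T\sum_{t=1}^T\big(\mathbb Ef(\bar{\mathbf x}(t))-f(\mathbf x^*)\big)\le\frac{\|\mathbf x^*\|^2}{\alpha T}+\frac{2\sigma^2\alpha}{n}+\frac{3L}{2}K^2, \tag{6}$$

and $E_i(T)$ is at most twice the right-hand side of (6) plus $LD_i(T)^2$.

To interpret this, fix $\lambda,\omega,\gamma$ and let $L=M=\sigma=1$ and $\|\mathbf x^*\|\le1$. The choice $\alpha=\min\{1/8,\sqrt{n/T},(Tn^{2\kappa}\log^2n)^{-1/3}\}$ gives

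$$\max_iE_i(T)=O\left(\frac1{\sqrt{nT}}+\Big(\frac{n^\kappa\log n}{T}\Big)^{2/3}\right). \tag{7}$$

Thus every node has linear speedup once $T\ge n^{3+4\kappa}\log^4n$, while by (6) the average needs only $T\ge n^3$. For example, $\gamma=1$, $\lambda=1/2$ and $\omega=0.99$ give $\kappa\approx0.326$ and $\kappa_s\approx0.226$.

The exponents vanish when $\gamma\le\gamma_0$. Since $\gamma_0\ge\omega/4$, the proof below gives $D_i=O\big(\alpha M\log n/(\omega(1-\lambda))\big)$ at $\gamma=\gamma_0$, with an absolute constant and for every fidelity.

**Proof.** Set

$$p_i(t)=\mathbf x_i(t)-\bar{\mathbf x}(t),\qquad y_i(t)=\hat{\mathbf x}_i(t+1)-\bar{\mathbf x}(t),\qquad w=Ay,\qquad G_i^\circ=G_i-\bar G.$$

Since $\bar{\mathbf x}(t+1)=\bar{\mathbf x}(t)-\bar G(t)$, each node satisfies (4), with $p_i=y_i+e_i$. Let $N_i=\|y_i\|_T$. Lemma 4.1 and the triangle inequality give

$$N\le g(AN+3\beta\mathbf 1),\qquad D_i(T)\le3\max_jN_j+3\beta. \tag{8}$$

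Next apply Lemma 4.1 to the whole network, with squared norm $\frac1n\sum_i\|\cdot\|^2$. Use $y^\circ=y-\bar y$ and $Ay^\circ$ in place of $y$ and $w$. The orthogonality hypothesis holds because $p-e-y^\circ$ is the same at all nodes and $\sum_iu_i=0$. As $\|Ay^\circ\|_T\le\lambda\|y^\circ\|_T$, we obtain $\|y^\circ\|_T\le K/3$ and $\|e\|_T\le2K/3$.

Now $\bar y=-\bar e$, so $p=y^\circ+(e-\bar e)$ and $y=y^\circ-\bar e$ both have norm at most $K$. This proves the first part of (5) and shows that $\|N\|\le K\sqrt n$. The second part follows from (8) and Lemma 4.2.

For $\alpha\le1/(8L)$, Eq. (19) of [1] is inequality (6) with $\frac1n\sum_iD_i(T)^2$ in place of $K^2$. Its derivation uses only Assumptions 4.2–4.3 and the recursion for $\bar{\mathbf x}$, so it holds for every $\gamma$. This proves (6). Finally, smoothness and $\|\nabla f\|^2\le2L(f-f(\mathbf x^*))$ give

$$f(\mathbf x_i)-f(\mathbf x^*)\le2\big(f(\bar{\mathbf x})-f(\mathbf x^*)\big)+L\|\mathbf x_i-\bar{\mathbf x}\|^2. \qquad\blacksquare$$

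## 5 Lower Bounds

### 5.1 Construction Setup

Throughout, $n$ is large and $\eta=1/\log n$. We first embed a small weighted graph in an admissible network.

**Lemma 5.1.** Let $S$ be a set of at most $\eta^2\lambda^2n/2$ nodes. Let $W\ge0$ be a matrix on $S$ with row and column sums at most one and $\|W\|\le\lambda$. Let $\pi$ be an involution of the nodes that preserves $W$ and fixes exactly the nodes outside $S$. Call a vector *odd* if $x_{\pi(i)}=-x_i$ for all $i$. Then there is a positive, $\pi$-invariant matrix $A$ satisfying Assumption 4.1 that acts on odd vectors as $(1-\eta)W$. It is symmetric if $W$ is.

**Proof.** Put $n'=n-|S|$, $\mathbf r=\mathbf 1-W\mathbf 1$ and $\mathbf c=\mathbf 1-W^{\mathrm T}\mathbf 1$. Define

$$A_0=\begin{pmatrix}W&\mathbf r\mathbf 1^{\mathrm T}/n'\\ \mathbf 1\mathbf c^{\mathrm T}/n'&(1-\mathbf 1^{\mathrm T}\mathbf c/n')\,\mathbf 1\mathbf 1^{\mathrm T}/n'\end{pmatrix},\qquad A=(1-\eta)A_0+\frac\eta n\mathbf 1\mathbf 1^{\mathrm T}.$$

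Both matrices are doubly stochastic. Deleting the rank-one lower right block shows that $\sigma_2(A_0)\le\lambda+\sqrt{|S|/n'}\le(1+\eta)\lambda$. Hence $\sigma_2(A)=(1-\eta)\sigma_2(A_0)\le\lambda$. Odd vectors vanish outside $S$ and are orthogonal to $\mathbf 1$ and $\mathbf c$, which gives the stated action. $\blacksquare$

**Layered networks.** We use two choices of parameters:

- *General case:* $\Delta=\lambda^{-2}$, $a=1$, $b=0$.
- *Symmetric case:* $\Delta=\exp(2\operatorname{arccosh}(1/\lambda))$, $a=\Delta/(1+\Delta)$, $b=1/(1+\Delta)$.

In both, $a\Delta^{-1/2}+b\Delta^{1/2}=\lambda$. Take layers $0,\dots,\ell$ of sizes $n_0=\lceil\log n\rceil$ and $n_{j+1}=\lceil\Delta n_j\rceil$. Choose $\ell$ maximal subject to $\sum_jn_j\le\eta^2\lambda^2n/4$. Then $\Delta^\ell=\Theta(n/\log^3n)$.

For $i$ in layer $j$ and $i'$ in layer $j+1$, set $(B_0)_{ii'}=a/n_{j+1}$. In the symmetric case give $(B_0)_{i'i}$ the same value. All other entries are zero. A node therefore gives total weight $a$ to the next layer, and a weight in $[(1-\eta)b,b]$ to the previous layer, whenever these layers exist. All row and column sums are at most one.

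The vector $\psi$ with value $\Delta^{(\ell-j)/2}$ on layer $j$ satisfies $B_0\psi\le\lambda\psi$. This gives $\|B_0\|\le\lambda$ in the symmetric case. In the general case the same bound holds because the column sums are at most $\lambda^2$.

Let $S$ consist of two copies $S^+,S^-$ of the layers, exchanged by $\pi$. Apply Lemma 5.1 to

$$W=\begin{pmatrix}0&B_0\\B_0&0\end{pmatrix}.$$

We identify an odd vector with its restriction to $S^+$. Then $A$ acts on odd vectors as $-B$, where $B=(1-\eta)B_0$. Put $s_i=\pm1$ on $S^\pm$ and $s_i=0$ elsewhere.

**Two identities.** Set all sequences to zero at $t=0$. Differencing the update rule and using $\mathbf x(t+1)-\mathbf x(t)=v(t+1)-e(t)$ gives, for $t\ge1$,

$$\mathbf x(t+1)-2\mathbf x(t)+\mathbf x(t-1)=-\gamma(I-A)(v(t)-e(t))-G(t)+G(t-1), \tag{9}$$

$$v(t+1)=v(t)+e(t)-e(t-1)-\gamma(I-A)(v(t)-e(t))-G(t)+G(t-1). \tag{10}$$

We abbreviate $\nu=\gamma(1+\delta)$ and $\mu=\nu-(1-\delta)=(1+\delta)(\gamma-\gamma_0)$.

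### 5.2 Basic Results

**Theorem 5.1.** Assume (2) and $\gamma>\gamma_0$, and put $H=(n/\log^3n)^\kappa$. For all large $n$ and every $T\ge n$, there are an instance satisfying Assumptions 3.1 and 4.1–4.3 and a node $i$ such that, for every $\alpha>0$,

$$D_i(T)\ge c(\gamma-\gamma_0)\,\alpha H,\qquad E_i(T)\ge c(\gamma-\gamma_0)^2\,(H/T)^{2/3}.$$

The instance has $d=4$, $L=M=\sigma=1$, $\|\mathbf x^*\|=1$ and a deterministic compressor. The same holds with symmetric $A$ when $\kappa$ is replaced by $\kappa_s$. The constant $c$ and the required size of $n$ depend only on $\lambda$, $\gamma$ and a positive lower bound for $1-g\lambda$.

Hence the second bound in (5) and the second term in (7) are tight up to logarithms. In particular, for $T\ge n$, the rate $O(1/\sqrt{nT})$ can be guaranteed at every node only if $T=\Omega(n^3H^4)$.

The construction turns independent sampling noise into a coherent oscillation, which each layer then amplifies.

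**Proof.** Use the layered network. Let $h$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Let $\varepsilon=\frac12(H/T)^{2/3}$, let $\zeta$ be a uniform random sign, and denote coordinates by superscripts. Define

$$F_i(\mathbf x,\zeta)=\tfrac12\zeta x^{(1)}-\tfrac12s_ix^{(2)}+\tfrac12(1-s_i^2)\,h(x^{(3)})+\varepsilon h(x^{(4)}-1),$$

$$Q(v)=v+\delta\Big(0,\;v^{(2)},\;\operatorname{sgn}(v^{(2)})\sqrt{(v^{(1)})^2+(v^{(3)})^2},\;0\Big),\qquad \operatorname{sgn}0=0.$$

The assumptions hold with $\mathbf x^*=(0,0,0,1)$ and $f(\mathbf x^*)=0$. Moreover,

$$f(\mathbf x)\ge\tfrac14h(x^{(3)})+\varepsilon h(x^{(4)}-1). \tag{11}$$

Applying $\pi$ while negating coordinates 2 and 3 preserves the law of the run. All means in these two coordinates are therefore odd. Since $G_i^{(3)}=0$ on $S$, it follows that $\mathbb EG^{(3)}(t)=0$ everywhere.

*Step 1: coordinate 2 is a clock.* This coordinate is deterministic, and $e^{(2)}=-\delta v^{(2)}$. By (10), the vector $Y(t)=(-1)^tv^{(2)}(t)$ on $S^+$ satisfies

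$$Y(1)=0,\qquad Y(2)=\tfrac\alpha2\mathbf 1,\qquad Y(t+1)=(\mu I+\nu B)Y(t)+\delta Y(t-1)\quad(t\ge2).$$

Since $\mu>0$, we get $\operatorname{sgn}v_i^{(2)}(t)=s_i(-1)^t$ for all $t\ge2$.

*Step 2: coordinate 3 dominates a positive recursion.* On $S^+$, put

$$Z(t)=(-1)^t\,\mathbb Ev^{(3)}(t),\qquad m_i(t)=\mathbb E\sqrt{v_i^{(1)}(t)^2+v_i^{(3)}(t)^2}.$$

Then $m(t)\ge|Z(t)|$ and $\mathbb Ee^{(3)}(t)=-\delta(-1)^tm(t)$. For $t\ge2$ we also have $m_i(t)\ge\alpha/2$, because $v_i^{(1)}(t)$ is the sum of $-\alpha\zeta_{i,t-1}/2$ and an independent term. Taking expectations in (10) gives

$$\begin{aligned}Z(t+1)&=-(1-\gamma)Z(t)+(1+\gamma)\delta m(t)+\delta m(t-1)+\gamma B\big(Z(t)+\delta m(t)\big)\\&\ge\mu\, m(t)+\delta m(t-1)+\nu BZ(t).\end{aligned}$$

By induction, $Z\ge0$. Consequently $\tilde Z=2Z/(\mu\alpha)$ satisfies, for $t\ge3$,

$$\tilde Z(t)\ge\mathbf 1,\qquad \tilde Z(t+1)\ge(\mu I+\nu B)\tilde Z(t)+\delta\tilde Z(t-1). \tag{12}$$

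*Step 3: growth across the layers.* Let $\tilde g=(1-\eta)^2g$, and let $0\le r_-<r_+$ be the roots of $ar^2-r/\tilde g+b=0$. They are real and distinct because $4ab\le\lambda^2<\tilde g^{-2}$. In the general and symmetric cases respectively,

$$r_+=1/\tilde g,\qquad r_+=\Delta^{-1/2}\exp\big(\operatorname{arccosh}(1/(\tilde g\lambda))\big).$$

Let $\varphi$ take the value $\varphi_j=(r_+^{j+1}-r_-^{j+1})/r_+^{\ell+1}$ on layer $j$, and set $\varphi_{-1}=0$. Since $r_+\ge\Delta^{-1/2}$, we have $0\le\varphi\le\psi$. In particular $\varphi_\ell\le1$. On each layer $j<\ell$,

$$g(B\varphi)_j\ge\tilde g(a\varphi_{j+1}+b\varphi_{j-1})=\varphi_j .$$

At $\eta=0$, the root $r_+$ equals $\Delta^{-\kappa}$ or $\Delta^{-\kappa_s}$ respectively. The actual value of $\eta$ changes $\log r_+$ by $O(\eta)$, and $\ell\eta=O(1)$. Also $r_-/r_+$ is bounded away from one. Hence $\varphi_0\ge cH$.

Note that $1-\mu-\delta=\nu/g$. Let $\theta$ be the positive root of $\theta^2=(\mu+\nu\lambda)\theta+\delta$. It is bounded away from one, since $\mu+\nu\lambda+\delta=1-\nu(1-g\lambda)/g$. We claim that

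$$\tilde Z(t)\ge\varphi-\theta^{t-4}\psi\qquad(t\ge3).$$

For $t=3,4$ the right side is nonpositive. On layer $\ell$ it is at most one at all times. On the other layers, (12) and induction give

$$\tilde Z(t+1)\ge(\mu+\delta+\nu/g)\varphi-\theta^{t-5}\big((\mu+\nu\lambda)\theta+\delta\big)\psi=\varphi-\theta^{t-3}\psi,$$

which proves the claim.

Let $i$ lie in layer 0 of $S^+$. Since $\psi\le\sqrt n\,\mathbf 1$, for all $t\ge C\log n$ we have $\tilde Z_i(t)\ge\max\{1,\varphi_0-1\}\ge\varphi_0/2$.

*Step 4: disagreement and loss.* By (9), the second difference of $\mathbb Ex_i^{(3)}$ at time $t$ has magnitude

$$\gamma\big[(I+B)(Z(t)+\delta m(t))\big]_i\ge\gamma Z_i(t).$$

So among any three consecutive times after $C\log n$, at least one satisfies

$$|\mathbb Ex_i^{(3)}(t)|\ge c(\gamma-\gamma_0)\alpha H. \tag{13}$$

Since $\mathbb E\bar x^{(3)}(t)=0$ and $T\ge n$, this proves the bound on $D_i(T)$.

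Coordinate 4 is transmitted exactly and is equal at all nodes, so $|x_i^{(4)}(t)|\le\alpha\varepsilon t$. If $\alpha\varepsilon T\le1/2$, then (11) gives $E_i(T)\ge\varepsilon/8$. Otherwise $\alpha H>(H/T)^{1/3}$, and $(H/T)^{1/3}\le1$. The bound on $E_i(T)$ then follows from (11), (13) and Jensen's inequality. $\blacksquare$

### 5.3 Sensitivity to Compression Fidelity

For $\gamma=1$, we have $g=(1+\delta)/(1-3\delta)$, and (2) becomes

$$\omega>\omega_*(\lambda):=\frac{8(1+\lambda)}{(3+\lambda)^2}.$$

By (6), the convergence rate of [1] holds under this condition, which does not involve $n$. At individual nodes, the dependence on $n$ cannot be removed.

**Corollary 5.1.** Fix $\lambda$, let $\gamma=1$, and let the fidelity $\omega_n$ depend on $n$. The supremum of $D_i(T)/(\alpha M)$ over all instances, nodes and horizons is $(\log n)^{O(1)}$ if and only if

$$1-\omega_n=O\big((\log\log n/\log n)^2\big).$$

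The same holds if only symmetric weights are allowed.

**Proof.** For $\delta\le(1-\lambda)/8$, both exponents are $\Theta(\delta)$ and $1-g\lambda$ is bounded below. Sufficiency follows from (5).

Conversely, suppose that $\delta_n\log n/\log\log n\to\infty$ along a subsequence. Replace $\delta_n$ by $\min\{\delta_n,(1-\lambda)/8\}$, which only shrinks the class of compressors. As $1-\gamma_0\ge\delta_n$, Theorem 5.1 gives the lower bound $c\,\delta_n(n/\log^3n)^{c\delta_n}$. This exceeds every power of $\log n$. $\blacksquare$

For completeness, we check that the boundary in (2) is correct even for the average.

**Proposition 5.1.** If $\gamma(1+\lambda)>2\gamma_0$, then for every even $n$ there is an admissible instance with symmetric $A$ on which $f(\bar{\mathbf x}(t))\to\infty$ for every $\alpha>0$.

**Proof.** Choose balanced signs $s_i=\pm1$ and take $d=1$, with

$$a_{ij}=\frac{1-\lambda s_is_j}{n},\qquad Q(v)=(1+\delta)v,\qquad f_i(x)=-\tfrac12s_ix+\varepsilon\big(h(x)+\tfrac12x\big).$$

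Use exact gradients, so that nodes of equal sign agree. Let $x(t)$ and $G(t)$ be the half-differences between the two groups. Eliminating $\hat x$ gives

$$x(t+1)+(\mu+\nu\lambda)x(t)-\delta x(t-1)=-G(t)-\delta G(t-1),$$

where $|G(t)+\alpha/2|\le\alpha\varepsilon$ for $t\ge1$. The characteristic polynomial is negative at $-1$, so its roots satisfy $z_1<-1$ and $0<z_2<1$. Therefore

$$z_1^{-t}\big(x(t)-z_2x(t-1)\big)\longrightarrow-(1+\delta/z_1)\sum_{j\ge1}z_1^{-j-1}G(j).$$

The limit is nonzero for a small $\varepsilon$ independent of $\alpha$. Thus $|x(t)|$ grows exponentially, while $|\bar x(t)|=O(t)$. Eventually the two groups lie on opposite sides of $[-1,1]$, and the average gradient equals $\varepsilon/2$. Hence $\bar x(t)\to-\infty$ and $f(\bar x(t))\to\infty$. $\blacksquare$

### 5.4 Applicability to Standard Compressors

The compressor in Theorem 5.1 was designed for the proof. We now take $\gamma=1$ and turn to Example 3.1. The results below concern $D_i^*=\sup_TD_i(T)$. They limit disagreement bounds that are uniform in time, such as a per-node version of Eq. (32) of [1]. They do not assert a persistent loss.

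#### 5.4.1 Randomized Gossip

**Theorem 5.2.** Let $\gamma=1$ and let $Q$ be randomized gossip with a fixed fidelity $\omega\in(0,1)$.

(a) If $\omega>\omega_*(\lambda)$, the supremum of $\max_iD_i^*/(\alpha M)$ under Assumptions 4.1–4.3 is $n^{\kappa_r+o(1)}$, where

$$\kappa_r=\frac{\log(1/\omega)}{4\log(1/\lambda)}.$$

(b) For every $\omega$ and every degree $\Delta\ge\Delta_0(\omega)$, there is $c>0$ with the following property. Take any connected $\Delta$-regular graph of sufficiently large girth, with weight $1/(\Delta+1)$ on each edge and on the diagonal. For every node $i$, some linear objectives summing to zero give $D_i^*\ge\alpha M\exp(c\cdot\mathrm{girth})$.

The weights in (b) are those of Remark 4.1 in [1]. Whenever $\Delta-1$ is a prime congruent to 1 modulo 4, [14] provides infinitely many $\Delta$-regular graphs with girth at least $\frac23\log_{\Delta-1}n$ and with all adjacency eigenvalues other than $\Delta$ of modulus at most $2\sqrt{\Delta-1}$. On these expanders, (b) gives $D_i^*\ge\alpha Mn^{c}$.

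**Proof.** Let $q=1-\omega$ and write $e=qv+\xi$. The variables $\xi_j(t)$ are centered and mutually orthogonal, with $\mathbb E\|\xi_j(t)\|^2=\omega q\,\mathbb E\|v_j(t)\|^2$. The recursions (4) are linear in the realized inputs $(G,\xi)$. We mark the response to $G$ by one prime and the response to $\xi$ by two.

*The response to gradients.* From (4),

$$y'(t+1)=\omega p'(t+1)+qy'(t)+q\bar G(t).$$

Writing $a[z]=\sum_{t\ge1}a(t)z^{-t}$ and eliminating $p'$, we obtain

$$\Lambda(z)\,y'[z]=Ay'[z]-G^\circ[z]+\frac q\omega(1-z^{-1})\bar G[z],\qquad \Lambda(z)=\frac{z-2q+q/z}{\omega}. \tag{14}$$

The zeros of $\Lambda$ have modulus $\sqrt q<1$. On the unit circle,

$$|\Lambda(z)|^2=\omega+\frac{4q}{\omega^2}\Big(\operatorname{Re}z-\frac{1+q}2\Big)^2. \tag{15}$$

So $1/\Lambda$ is a stable causal filter of gain $\omega^{-1/2}$. By Parseval's identity, $N_i=\|y_i'\|_T$ satisfies

$$N\le\omega^{-1/2}\big(AN+(2\alpha M/\omega)\mathbf 1\big).$$

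Assume $\omega>\omega_*(\lambda)$, which implies $\sqrt\omega>\lambda$. Since $e'=qv'$ and $q\le\delta$, the proof of Theorem 4.1 gives $\|N\|\le K\sqrt n$. Lemma 4.2 with gain $\omega^{-1/2}$ now bounds $N_i$ by $C\alpha Mn^{\kappa_r}\log n$. By Lemma 4.1 and (4), the same bound holds for $\|p_i'\|_T$ and $\|v_i'\|_T$.

*The response to compression noise.* We have $v''(t)=\sum_{s\ge1}\Phi_s\xi(t-s)$, where each $\Phi_s$ is a polynomial in $A$. By orthogonality,

$$\|v_i''\|_T^2\le\omega q\,U_i\max_j\|v_j\|_T^2,\qquad U_i=\sum_{s,j}(\Phi_s)_{ij}^2 .$$

The number $U_i$ is the total energy of $v$ in the linear system with matrix $A^{\mathrm T}$, driven by a unit impulse $\xi_i(1)=1$. In that system $p$ has zero average and $p(t+1)=A^{\mathrm T}p(t)+(I-A^{\mathrm T})e(t)$. Taking Euclidean norms over the nodes and any finite horizon gives

$$\|p\|\le\frac{1+\lambda}{1-\lambda}\|e\|,\qquad \|v\|\le\|e\|+2\|p\|\le\Gamma\|e\|,\qquad \|e\|^2=1+q^2\|v\|^2,$$

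where $\Gamma=(3+\lambda)/(1-\lambda)$. The condition $\omega>\omega_*$ says that $q\Gamma^2<1$. Therefore

$$\omega q\,U_i\le\frac{q\Gamma^2-q^2\Gamma^2}{1-q^2\Gamma^2}<1.$$

It follows that $\max_j\|v_j\|_T\le C\max_j\|v'_j\|_T$. The impulse response of $p$ also has bounded energy, so $\|p_i''\|_T\le C\max_j\|v_j\|_T$. This proves the upper bound in (a).

*A test for lower bounds.* Identify $\mathbb R^2$ with $\mathbb C$. Take linear objectives with gradients $b_j$ satisfying $\sum_jb_j=0$ and $|b_j|\le M$. Then $\bar{\mathbf x}=0$ and $\mathbb E\mathbf x=p'$. For large $|z|$, (14) gives

$$\sum_{t\ge1}\mathbb E\mathbf x_i(t)z^{-t}=-\frac{\alpha(z-q)}{\omega z(z-1)}\big[(\Lambda(z)I-A)^{-1}b\big]_i .$$

We may assume $D_i^*<\infty$. Since $|\mathbb E\mathbf x_i(t)|\le\sqrt t\,D_i^*$, the identity extends to every $|z|>1$ for which $\Lambda=\Lambda(z)$ is not an eigenvalue of $A$. Let $\varphi\ne0$ have zero average, and choose $b$ proportional to $(\Lambda I-A)\varphi$. Then

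$$D_i^*\ge c(z,\omega)\,\alpha M\,\frac{|\varphi_i|}{\|(\Lambda I-A)\varphi\|_\infty}. \tag{16}$$

By (15), we can fix $|z|>1$ so that $\Lambda$ is nonreal and $|\Lambda|<1$ is as close to $\sqrt\omega$ as we wish.

*The lower bound in (a).* Take $|\Lambda|\in(\lambda,1)$, so that $\Lambda$ is not an eigenvalue. On the general layered network, let $\varphi$ be odd with value $(-\Lambda/(1-\eta))^j$ on layer $j$ of $S^+$. Then $(\Lambda I-A)\varphi$ vanishes outside the last layers. For $i$ in layer 0, the ratio in (16) is at least $((1-\eta)/|\Lambda|)^\ell$. Since $\ell\sim\log n/(2\log(1/\lambda))$, letting $n\to\infty$ and then $|\Lambda|\to\sqrt\omega$ proves (a).

*The lower bound in (b).* Here $A$ is symmetric, so $\Lambda$ is not an eigenvalue. Define a sequence by $\phi_0=1$ and

$$\phi_0+\Delta\phi_1=(\Delta+1)\Lambda\phi_0,\qquad \phi_{j-1}+\phi_j+(\Delta-1)\phi_{j+1}=(\Delta+1)\Lambda\phi_j\quad(j\ge1).$$

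As $\Delta\to\infty$, the characteristic roots tend to $\Lambda$ and $0$. So for large $\Delta$ we have $|\phi_j|\le Cr^j$ with $r<1$.

Let $R=\lfloor\mathrm{girth}/2\rfloor-1$, so that the ball of radius $R$ around $i$ is a tree. Give $\varphi$ the value $\phi_j$ at distance $j\le R$ from $i$, and zero elsewhere. Then $(\Lambda I-A)\varphi$ is zero at distances below $R$ and is $O(r^R)$ elsewhere. Its average is $(\Lambda-1)\bar\varphi$, so $\bar\varphi=O(r^R)$. Applying (16) to $\varphi-\bar\varphi\mathbf 1$ finishes the proof. $\blacksquare$

#### 5.4.2 Top-k Sparsification

The next result applies even when only one coordinate is discarded.

**Theorem 5.3.** There is an absolute constant $k_0$ with the following property. Let $\gamma=1$, let $Q$ be Top-$k$ with fixed $d>k\ge k_0$, and fix $\lambda\in(0,1)$. For some $c=c(k,\lambda)>0$ and all large $n$, there are a nonsymmetric matrix satisfying Assumption 4.1 and linear objectives summing to zero such that $\max_iD_i^*\ge\alpha Mn^{c}$.

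**Proof.** We use only $m=k+1$ coordinates. Then $e_i(t)$ has at most one nonzero entry, which is an entry of $v_i(t)$ of least magnitude. Write $o(t)=Q(v(t))$ for the messages. Identity (10) becomes

$$v(t+1)=a(t)+2e(t)-e(t-1),\qquad a(t)=Ao(t)-G(t)+G(t-1). \tag{17}$$

*Step 1: networks simulate circuits.* A circuit has units $u=1,\dots,U$. Each runs the first recursion in (17) with input

$$a_u(t)=\sum_{u'<u}c_{uu'}o_{u'}(t)-\alpha b_u\mathbb 1_{\{t=1\}},\qquad \sum_{u'}|c_{uu'}|\le1,\quad\|b_u\|\le M .$$

Fix an integer $\Delta\ge1+\lambda^{-2}$. Represent unit $u$ by two groups $(u,\pm)$ of $\Delta^{U-u}$ nodes, exchanged by $\pi$, with gradients $\pm(1-\eta)^ub_u$. All other nodes have zero gradient. In $W$, a node of $(u,\pm)$ spreads weight $(1-\eta)^{u-u'-1}|c_{uu'}|$ evenly over the group $(u',\pm\operatorname{sgn}c_{uu'})$.

The row sums are at most one and the column sums at most $1/(\Delta-1)\le\lambda^2$, so $\|W\|\le\lambda$. Lemma 5.1 applies whenever $\Delta^U\le\sqrt n$ and $n$ is large. Top-$k$ is odd and positively homogeneous. Hence $\bar{\mathbf x}=0$, and each node of $(u,+)$ follows unit $u$ scaled by $(1-\eta)^u$. This factor is bounded below by a constant.

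If a unit's inputs are $k$-sparse at all times, then $e\equiv0$ and $o(t+1)=a(t)$. All messages are $k$-sparse, so any message sequence can be delayed exactly.

*Step 2: a pattern.* Consider real sequences with $\psi(t+m)=-\psi(t)$, and let $(\mathsf S\psi)(t)=\psi(t+1)$. Let $\iota$ be the sequence of this kind that equals one at $t=2$ and zero at the other points of $\{0,\dots,m-1\}$. Put $\chi=(1-\mathsf S)^2\iota$, whose values at $0,1,2$ are $1,-2,1$.

For large $m$, we construct a sequence $\psi$ and a polynomial $P$ in $\mathsf S$, whose coefficients have absolute sum $\tau<1$, such that

- $P\psi=\psi-\chi$;
- $\psi(t)=0$ exactly when $m$ divides $t$;
- $|\psi|>1/5$ at $-1,-2$, and $|\psi|<1/100$ at $3,4,5$.

For $\rho\in[0,1/2]$, take $P=\rho(\mathsf S-\mathsf S^2)$ and $\psi=(1-P)^{-1}\chi$. Expand

$$\frac{(1-X)^2}{1-\rho X+\rho X^2}=\sum_{j\ge0}h_jX^j .$$

Any poles have modulus at least $\sqrt2$, so $h_j=O((3/4)^j)$ uniformly in $\rho$. Thus $\psi(2-j)=h_j+O((3/4)^m)$ for $0\le j<m$. The first coefficients are

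$$h_1=\rho-2,\qquad h_2=1-3\rho+\rho^2,\qquad h_3=\rho(h_2-h_1),\qquad h_4=\rho(h_3-h_2).$$

Since $h_2$ changes from $1$ to $-1/4$ on $[0,1/2]$, we have $\psi(0)=0$ for some $\rho=(3-\sqrt5)/2+o(1)$. For this choice, as $m\to\infty$, the values $\psi(-1)$ and $\psi(-2)$ tend to $0.618\ldots$ and $0.236\ldots$, and $\psi(3),\psi(4),\psi(5)$ tend to zero.

It remains to remove unwanted zeros. Write $\psi=V\iota$, where $V=(1-P)^{-1}(1-\mathsf S)^2$ is invertible in $\mathbb R[\mathsf S]/(\mathsf S^m+1)$. Then $P=1-(1-\mathsf S)^2V^{-1}$ depends continuously on $\psi$. A small perturbation of $\psi$ that keeps $\psi(0)=0$ makes the other entries nonzero and preserves all the strict inequalities.

*Step 3: one unit amplifies the pattern.* The *wave* of $\psi$ is the vector sequence $(\psi(t-j))_{j=0}^{m-1}$. Call $t-j$ modulo $m$ the phase of coordinate $j$. Fix $\varepsilon>0$ with $6\varepsilon<\min_{0<t<m}|\psi(t)|$. Suppose that a unit, in an arbitrary state, receives from time $t_0$ the wave of

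$$(1+\varepsilon P)\psi=(1+\varepsilon)\psi-\varepsilon\chi .$$

While this input lasts, (17) gives the following in turn.

1. For $t\ge t_0$, one of the coordinates at phases $3,4,5$ is untouched by $e(t)$ and $e(t-1)$. So $\|e(t+1)\|\le1/50$.
2. For $t\ge t_0+2$, the entries of $v(t+1)$ at phases $-1,-2$ exceed $1/5-3/50$ in magnitude. They are not discarded.
3. For $t\ge t_0+4$, the entry at phase 0 carries no earlier error and has magnitude $\varepsilon$. So $\|e(t+1)\|\le\varepsilon$.
4. For $t\ge t_0+6$, every other entry has magnitude greater than $6\varepsilon-2\varepsilon-3\varepsilon=\varepsilon$. So the entry at phase 0 is the one discarded.

For $t\ge t_0+8$, the term $2e(t)-e(t-1)-e(t+1)$ is therefore the wave of $\varepsilon\chi$. Hence $o(t+1)$ is the wave of $(1+\varepsilon)\psi$.

*Step 4: a cascade.* Since $\mathsf S^{-m}=-1$, the operator $(1+\varepsilon P)/(1+\varepsilon\tau)$ is a combination of the delays $0,\dots,m-1$ with total absolute weight at most one. Thus $m-1$ delay units and one amplifying unit multiply the wave of $\psi$, up to a time shift, by

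$$g_1=\frac{1+\varepsilon}{1+\varepsilon\tau}>1.$$

Such a stage postpones the start of the wave by at most $m+8\le2m$ steps.

Take $R$ stages and put $T_0=2mR$. A unit with no predecessors and a gradient along one coordinate emits a single impulse of size $\alpha M$ at time 2. With $mT_0$ source and delay units, we can therefore feed the first amplifying unit any signal on $[2,T_0+1]$ whose entries have magnitude at most $\alpha M/(mT_0)$. We feed it a multiple of the wave in Step 3. At time $T_0$, the last stage then emits a message of norm at least $c\,\alpha Mg_1^R/R$.

Append one delay unit. Its parameter increments equal its messages, so its disagreement at horizon $T_0+1$ is at least $c\,\alpha Mg_1^R/R^{3/2}$. The circuit has at most $3m^2R$ units. Choosing $R=\lfloor\log n/(6m^2\log\Delta)\rfloor$ completes the proof. $\blacksquare$

## 6 Conclusion and Future Work

At a fixed spectral gap, CHOCO-SGD has three worst-case regimes. For $\gamma\le\gamma_0$, every node stays within $O(\log n)$ gradient steps of the average in root mean square. For $\gamma_0<\gamma<2\gamma_0/(1+\lambda)$, the average keeps its rate while a single node can stray by about $n^\kappa$ steps. Above that range, even the average can diverge. The undamped algorithm of [1] is outside the first regime at every fidelity below one.

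Several questions remain. We have not determined the exact exponent for Top-$k$, or for randomized gossip with symmetric weights. We also do not know whether a standard compressor can sustain the amplification over long horizons, as the compressor of Theorem 5.1 does. Finally, our loss bound concerns the parameters a node actually holds. Averaging them over time would cancel the oscillation in our example, and the worst-case loss of that averaged output is open.

## Appendix A. Proof of Lemma 4.1

If $\gamma<\gamma_0$, increase $\delta$ until $\gamma_0=\gamma$. This preserves the hypotheses and the value $g=1$. We may therefore assume that $s=\gamma/\gamma_0\in[1,2)$ and $g=s/(2-s)$.

Since $v(1)=0$, (4) gives $\|e\|_T\le\delta(\|e\|_T+\|u\|_T+\alpha M)$. Equivalently,

$$2\|e\|_T\le(\gamma_0^{-1}-1)(\|u\|_T+\alpha M). \tag{18}$$

Telescoping $\|p(t+1)\|^2-\|p(t)\|^2$, and then using the orthogonality hypothesis and (18), we find

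$$0\le2\langle p,u\rangle_T+\|u\|_T^2\le2\langle y,u\rangle_T+\frac{\|u\|_T^2+\alpha M\|u\|_T}{\gamma_0}.$$

Dividing by $\gamma_0$ and completing the square gives

$$\|y\|_T^2\le\|y+u/\gamma_0\|_T^2+\alpha M\|u\|_T/\gamma_0^2 .$$

Put $Y=\|y\|_T$ and $W=\|w\|_T+2\beta$. By (4), $\|u\|_T\le\gamma(W+Y)$ and $\|y+u/\gamma_0\|_T\le sW+(s-1)Y$. Hence

$$s(W+Y)\big((2-s)Y-sW\big)=Y^2-\big(sW+(s-1)Y\big)^2\le s^2\beta(W+Y).$$

This yields $Y\le g(W+\beta)$. Finally, (18) gives $\|e\|_T\le\frac s2(W+Y+\beta)\le W+Y+\beta$. $\blacksquare$

## Appendix B. Proof of Lemma 4.2

Let $\ell=\lceil\log n/(2\log(1/\lambda))\rceil$. Iterating the hypothesis gives $N\le g^\ell(A^\ell N+b\ell\mathbf 1)$. Moreover, $(A^\ell N)_i\le\bar N+\lambda^\ell\|N\|\le2K$ and $g^\ell\le gn^\kappa$. This proves the first bound.

Now let $A$ be symmetric. Set

$$\vartheta=\operatorname{arccosh}(1/\lambda),\qquad \rho=(1-2\kappa_s)\Big(1-\frac1{\log n}\Big)\in(0,1),\qquad p=\frac2{1-\rho}.$$

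The ratio $\sinh(\rho\xi)/\sinh\xi$ decreases for $\xi>0$. So, with $c_1=\rho\sinh(\rho\vartheta)/\sinh\vartheta\in(0,1)$, the function $\cosh(\rho\xi)-c_1\cosh\xi$ attains its maximum $c_0$ at $\xi=\pm\vartheta$. We have

$$0<1-c_1\le c_0\le1/\lambda,\qquad c_1+\lambda c_0=\lambda\cosh(\rho\vartheta).$$

Substitute $\xi=\frac p2\log(x/y)$ and multiply by $(xy)^{p/2}$. For $x,y>0$, and by continuity for $x,y\ge0$, this gives

$$\tfrac12(x^{p-1}y+xy^{p-1})\le\tfrac{c_1}2(x^p+y^p)+c_0(xy)^{p/2}.$$

Below, inner products and $p$-norms use the uniform probability measure on the nodes, and powers are entrywise. Apply the last inequality to $(N_i,N_j)$ and sum with weights $a_{ij}/n$. Symmetry and Assumption 4.1 give

$$\langle N^{p-1},AN\rangle\le c_1\|N\|_p^p+c_0\langle N^{p/2},AN^{p/2}\rangle\le\lambda\cosh(\rho\vartheta)\|N\|_p^p+c_0\langle N^{p/2},\mathbf 1\rangle^2 .$$

By Cauchy–Schwarz, $\langle N^{p/2},\mathbf 1\rangle^2\le\bar N\langle N^{p-1},\mathbf 1\rangle\le K\|N\|_p^{p-1}$. Pairing the hypothesis with $N^{p-1}$ therefore yields

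$$\big(1-g\lambda\cosh(\rho\vartheta)\big)\|N\|_p\le g(K/\lambda+b).$$

By (3), $g\lambda\cosh((1-2\kappa_s)\vartheta)=1$. Convexity of $\cosh$ then gives $1-g\lambda\cosh(\rho\vartheta)\ge(1-g\lambda)/\log n$. Finally, $1/p\le\kappa_s+1/(2\log n)$, so

$$\max_iN_i\le n^{1/p}\|N\|_p\le2n^{\kappa_s}\|N\|_p .$$

Combining these three bounds proves the second claim. $\blacksquare$
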